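# The design-based likelihood ratio for ROC curves: exact inference with optimal error exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, on the exponential scale, how much evidence a completely randomized experiment can give about the causal receiver operating characteristic (ROC) curve. The answer is a rank statistic $D$, computed from the concave hull of two curves that describe how the assignment selects on each potential outcome. For a one-sided hypothesis about one point of the ROC curve, we construct an exact $p$-value equal to $e^{-D}$ up to a polynomial in $D$. At any data set without ties between the arms, no exact monotone $p$-value is smaller by more than such a factor. The constants depend only on the treatment proportion, so the result covers the extreme tail. For all one-sided hypotheses about the marginal distributions simultaneously, matching bounds hold with an error of order $\sqrt{\log n}$ in $\sqrt D$. With covariates and continuous limiting outcome distributions, we identify the smallest asymptotic confidence set for the whole curve at exponentially small error probabilities. Ranks and complete randomization attain it. On randomly drawn populations, no exact procedure improves on it, even with numerical outcomes or an adaptive design that balances the covariates at the same treatment proportion.

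## 1 Introduction

Design-based inference treats the potential outcomes as fixed and draws its validity from the random assignment. Li and Yu (2026) brought this approach to the ROC curve, which compares the two potential outcome distributions and can be estimated from pooled ranks. They derived pointwise intervals, simultaneous bands, tail intervals and a covariate adjustment. Their guarantees are asymptotic and require local linearity or regular variation. They also rely on Neyman's conservative variance, because the pairing of the two potential outcomes is never observed.

Under independent sampling, the Kullback–Leibler divergence gives the best possible error exponent of a test. Under randomization alone, sampling is without replacement, the two arms are dependent, and the pairing is a nuisance parameter with $n!$ values. This raises two questions. (i) What is the strongest exactly valid conclusion that randomization supports about the ROC curve? (ii) How much can covariates, numerical outcomes or a different design add to it?

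We answer both at the level of error exponents. First, for a one-sided hypothesis about one point of the curve, we give an explicit rank statistic $D$. We show that the best exact monotone $p$-value is $e^{-D}$ up to a polynomial in $D$, at every data set without ties between the arms (Theorem 1). A $p$-value is monotone if it ignores unit labels and does not increase when the data become more favorable to treatment. No regularity condition is needed, and the constants are free of the sample size and the quantile level.

Second, we treat all one-sided hypotheses about the two marginal distributions at once (Theorem 2). These cover confidence bands, the area under the curve (AUC), quantile and distributional treatment effects, and the average treatment effect for bounded outcomes. The unknown pairing and the missing outcomes reduce to a single lattice path. At every data set, the resulting procedure matches every exact monotone competitor up to $O(\sqrt{\log n})$ on the scale of $\sqrt D$, provided the treatment proportion is bounded away from zero and one.

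Third, we drop one-sidedness and monotonicity and add covariates (Theorem 3). Suppose the limiting outcome distributions are continuous and the error probability is $e^{-nx}$. The smallest asymptotic confidence set consists of the curves that could explain the data if each assignment carried at most $x$ nats of information about that unit's potential outcomes. The lower bound is for randomly drawn populations and allows response-adaptive designs that balance the covariates.

These results are sharp when the evidence is strong: $D\gg1$ in Theorem 1 and $D\gg\log n$ in Theorem 2. We have not optimized the constants, and we do not claim the shortest interval at a fixed level such as 95%.

Our work is a design-based counterpart of the optimality theory of Hoeffding (1965), Hájek (1974) and Kitamura (2001) for independent samples. Dembo and Zeitouni (1996) obtained large deviations for one sample drawn without replacement. In randomized experiments, Robins (1988), Aronow et al. (2014) and Imbens and Menzel (2021) identified the least favorable pairing for the variance of an average effect. Likelihoods and exact intervals are available for binary outcomes (Copas, 1973; Rigdon and Hudgens, 2015; Li and Ding, 2016). Recent finite-sample results concern average effects (Sandoval et al., 2026; Freidling, 2026; Sudijono et al., 2026) and quantiles of individual effects (Du and Li, 2026). To our knowledge, none of this work determines the optimal exponent for hypotheses about general marginal distributions.

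The functional that emerges is known in information theory. Mutual information minimized over couplings appears in Bertschinger et al. (2014). Its form for a binary variable comes from the lattice structure of the Blackwell order (Bertschinger and Rauh, 2014). The hull of several ROC curves is used in classification by Provost and Fawcett (2001). We show that this object governs randomization inference.

**Notation.** Write $\mathbb I(\cdot)$ for the indicator, $a_+=\max(a,0)$, and
$$\mathrm{kl}(\pi,p)=\pi\log\frac{\pi}{p}+(1-\pi)\log\frac{1-\pi}{1-p}.$$
A minimum over the empty set is $\infty$. All proofs are in the Supplementary Material.

## 2 Framework

### 2.1 ROC curve

A *table* $T=\{Y_i(1),Y_i(0)\}_{i=1}^n$ lists the potential outcomes of $n\ge2$ units. Its entries lie in $[0,1]$, and ties are allowed. This range does not restrict rank methods, since real outcomes or ranks can be mapped increasingly into $(0,1)$.

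Exactly $n_1\ge1$ units, chosen uniformly at random, have $Z_i=1$, and the other $n_0\ge1$ have $Z_i=0$. We observe $Z_i$ and $Y_i(Z_i)$. Put
$$p=n_1/n,\qquad \ell=1+\log n,\qquad \kappa=1+\log\{1/\min(p,1-p)\}.$$
Write the observed treated and control outcomes, each with one added endpoint, as
$$y^1_1\ge\dots\ge y^1_{n_1}\ge y^1_{n_1+1}:=0,\qquad 1=:y^0_0\ge y^0_1\ge\dots\ge y^0_{n_0}.$$

For $a\in\{0,1\}$, $y\in\mathbb R$ and $\lambda\in[0,1]$, let
$$G_a(y,\lambda)=\frac1n\sum_i\big[\mathbb I\{Y_i(a)>y\}+\lambda\,\mathbb I\{Y_i(a)=y\}\big].$$
The ROC curve of Li and Yu (2026), with their fractional treatment of ties, is
$$R_n(\alpha)=\sup\{G_1(y,\lambda):G_0(y,\lambda)\le\alpha\}.$$
The same formula defines the curve of any pair of distributions, for $\alpha\ge0$. The Lévy distance $\rho(R,R')$ is the infimum of the $\epsilon>0$ such that $R(\alpha)\le R'(\alpha+\epsilon)+\epsilon$ and $R'(\alpha)\le R(\alpha+\epsilon)+\epsilon$ for all $\alpha$. The definitions give
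$$\rho(R,R')\le\max_a\|G_a-G_a'\|_\infty.\tag{1}$$

### 2.2 Exact and monotone procedures

Write $T'\preceq T$ if $G_1'\le G_1$ and $G_0'\ge G_0$. A parameter $\theta$ is *monotone* if $T'\preceq T$ implies $\theta(T')\le\theta(T)$. Examples are $R_n(\alpha)$, the full and partial AUC, $\sup_\alpha\{R_n(\alpha)-\alpha\}$, and the average, quantile and distributional treatment effects.

A hypothesis $\mathcal H$ is a set of tables. It is *one-sided* if $T\in\mathcal H$ and $T'\preceq T$ imply $T'\in\mathcal H$. The opposite direction is handled by replacing $Y$ with $1-Y$.

A $p$-value $\mathfrak p$ is *exact* if $\mathbb P_T(\mathfrak p\le\eta)\le\eta$ for all $T\in\mathcal H$ and $\eta\in[0,1]$. It is *monotone* if it depends only on the two sorted samples and does not increase when a treated outcome is raised or a control outcome is lowered. It may use the numerical outcomes.

Some such restriction is needed to compare procedures at every data set. Indeed, the $p$-value that equals $\binom{n}{n_1}^{-1}$ at one prespecified assignment, and one elsewhere, is exact for every hypothesis.

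### 2.3 Selection curves and their hull

A *path* is a function $W$ on $\{0,\dots,n\}$ with increments in $\{0,1\}$, $W(0)=0$ and $W(n)=n_1$. We identify a path with its graph, and call a point *feasible* if it lies on some path.

Sort the units by decreasing $Y_i(a)$, breaking ties by label, and let $S_a(k)$ be the number of treated units among the first $k$. Up to an affine change of coordinates, the path $S_a$ is the ROC curve of $Y(a)$ as a predictor of the assignment. If $S_1$ is high, the treated sample overstates $Y(1)$. If $S_0$ is high, the control sample understates $Y(0)$. Each $S_a$ is a uniformly random path, but their joint law depends on the unknown pairing.

For a set $A$ of feasible points, let $h_A$ be the least concave majorant of $A\cup\{(0,0),(n,n_1)\}$. Its slopes lie in $[0,1]$. Define
$$D(A)=\sum_{j=1}^n\mathrm{kl}\{h_A(j)-h_A(j-1),\,p\}.$$
For a single path, $D$ is the log-likelihood ratio of the best nonincreasing assignment probabilities against the constant $p$. For two paths, the relevant quantity will be $D(S_1\cup S_0)$, which uses their common hull.

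## 3 Pointwise and tail inference

### 3.1 The optimal exact $p$-value

Fix $\alpha\in(0,1)$ and $\beta\in[0,1)$, and consider the hypothesis $R_n(\alpha)\le\beta$. With $k=\lfloor n\alpha\rfloor+1$ and $m=\lfloor n\beta\rfloor$, define
$$D_{\alpha,\beta}=\min\big[D(\{(k,s),(m,s')\}):\ (k,s),(m,s')\text{ feasible},\ y^1_{s'+1}\le y^0_{k-s}\big].\tag{2}$$
Each hull has at most three faces, and for each $s$ the smallest admissible $s'$ is optimal. The statistic is therefore computed in one pass through the pooled ranks.

**Theorem 1.** *Write $D=D_{\alpha,\beta}$, and read both expressions below as zero when $D=\infty$.*

*(i) For a universal constant $C$, the quantity $\min\{1,C(1+D)^5e^{-D}\}$ is an exact monotone $p$-value for $R_n(\alpha)\le\beta$.*

*(ii) There is $c>0$, depending only on an upper bound for $\kappa$, such that every exact monotone $p$-value for this hypothesis satisfies*
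$$\mathfrak p\ge c\,(1+D)^{-1}e^{-D}$$
*at every data set with outcomes in $(0,1)$ and no tie between a treated and a control outcome.*

The best attainable value of $\log(1/\mathfrak p)$ is thus $D+O\{\log(2+D)\}$, and one rank procedure attains it at all such data sets. The constants do not involve $n$, $\alpha$ or $\beta$. The theorem therefore applies to shrinking $\alpha$ without regular variation, and it does not require $n\alpha\to\infty$.

### 3.2 Relation to variance bounds

**Proposition 1.** *Fix $\alpha\in(0,1)$. Consider data sets without ties, with $n\to\infty$, $p$ bounded away from zero and one, and empirical ROC curves satisfying $\widehat R_n(\alpha)\to R\in(0,1)$. Let $\Delta_n\to0$ and $n\Delta_n\to\infty$. Suppose that, for some $r>0$ and every $M$,*
$$\sup_{|t|\le M}\big|\widehat R_n(\alpha+t\Delta_n)-\widehat R_n(\alpha)-rt\Delta_n\big|=o(\Delta_n).$$
*Then, for $\beta=\widehat R_n(\alpha)-\Delta_n$, we have $D_{\alpha,\beta}=\{1+o(1)\}\,n\Delta_n^2/(2\sigma_*^2)$, where*
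$$\sigma_*^2=\frac{1-p}{p}R(1-R)+\frac{p}{1-p}r^2\alpha(1-\alpha)+2r\{\min(\alpha,R)-\alpha R\}.$$

For small departures, $2D$ is a squared Wald statistic with the Fréchet–Hoeffding variance bound, although no slope has been estimated. Li and Yu (2026) use
$$\bar\sigma^2=\frac{R(1-R)}{p}+\frac{r^2\alpha(1-\alpha)}{1-p}.$$
For $U$ uniform on $[0,1]$, the difference $\bar\sigma^2-\sigma_*^2$ is the variance of $\mathbb I(U\le R)-r\,\mathbb I(U\le\alpha)$. It vanishes only when $R=\alpha$ and $r=1$. For example, $p=1/2$, $\alpha=0.1$, $R=0.5$ and $r=2$ give $\sigma_*^2=0.81$ and $\bar\sigma^2=1.22$.

## 4 Simultaneous inference

Given the data and a path $W$, define a table $T_W$ by
$$Y_j(1)=y^1_{W(j-1)+1},\qquad Y_j(0)=y^0_{j-W(j)},\qquad j=1,\dots,n.$$
Both columns are nonincreasing, and the assignment given by the increments of $W$ reproduces the two observed samples. For a one-sided hypothesis $\mathcal H$, set
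$$D_{\mathcal H}=\min\{D(W):T_W\in\mathcal H\}.$$
If $\mathcal H$ concerns the ROC curve and the observed outcomes lie in $(0,1)$, then $D_{\mathcal H}$ depends only on the pooled ranks. We do not address fast computation for general $\mathcal H$.

**Theorem 2.** *(i) For every table $T$ and every $x>0$,*
$$\mathbb P_T\Big\{\sqrt{D_{\mathcal H}}\ge\sqrt x+6\sqrt\ell\ \text{ for some one-sided }\mathcal H\ni T\Big\}\le e^{-x}.$$
*In particular, $\exp\{-(\sqrt{D_{\mathcal H}}-6\sqrt\ell)_+^2\}$ is an exact monotone $p$-value for $\mathcal H$.*

*(ii) For every one-sided $\mathcal H$, every exact monotone $p$-value satisfies, at every data set,*
$$\mathfrak p\ge\exp\big\{-(\sqrt{D_{\mathcal H}}+2\sqrt{\kappa\ell})^2\big\}.$$

For a monotone parameter $\theta$ and $d\ge0$, let $L_\theta(d)=\min\{\theta(T_W):D(W)\le d\}$. A lower confidence bound is monotone if its negative is monotone in the sense used for $p$-values.

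**Corollary 1.** *For every table, with probability at least $1-e^{-x}$,*
$$\theta(T)\ge L_\theta\{(\sqrt x+6\sqrt\ell)^2\}\quad\text{for all monotone }\theta.$$
*Conversely, let $L$ be a monotone lower confidence bound for a single monotone $\theta$, with coverage at least $1-e^{-x}$ for every table. Then $L\le L_\theta(d)$ at every data set whenever $\sqrt d<\sqrt x-2\sqrt{\kappa\ell}$.*

Taking $\theta=R_n(\alpha)$ for all $\alpha$ gives a lower band on the whole interval $(0,1)$. The same event gives bounds for the AUC and every other monotone summary. When $x\gg\kappa\log n$, each bound is as good as any exact monotone bound designed for that summary alone, up to a factor $1+o(1)$ in $x$.

## 5 Covariate adjustment and arbitrary procedures

Each unit now has covariates $X_i\in[0,1]^d$, with $d$ fixed. In this section $n_1/n\to p\in(0,1)$, and the error probability $\eta_n$ satisfies $n^{-1}\log(1/\eta_n)\to x\in(0,\infty)$. Let $P_1$ and $P_0$ be laws of $(X,Y)$ with a common $X$-marginal $\mu$ and continuous $Y$-marginals.

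**Assumption 1.** For $a=0,1$, every dyadic cube $B$ and every $y$,
$$\frac1n\sum_i\mathbb I\{X_i\in B,\ Y_i(a)\le y\}\to P_a(B\times[0,y]).$$

The assumption places no condition on the pairing and requires no smoothness of the conditional distributions.

An *explanation* is a law $Q$ of $(X,Z,Y(1),Y(0))$ such that $Q(Z=1)=p$ and, given $Z=a$, the pair $(X,Y(a))$ has law $P_a$. It reproduces the law of the observed data but may be confounded. Let $I(Q)$ be the mutual information between $Z$ and $(X,Y(1),Y(0))$. Let $R_Q$ be the ROC curve of the unconditional laws of $Y(1)$ and $Y(0)$. Define
$$\mathcal B(x)=\text{the }\rho\text{-closure of }\{R_Q:I(Q)\le x\}.$$

To construct the confidence set, let $L\to\infty$ through powers of two, with $L^{d+2}\log n=o(n)$. Divide the covariate space into $L^d$ dyadic cubes. Cut the outcome range into $L$ right-closed intervals at the observed pooled order statistics of ranks $\lceil jn/L\rceil$, $1\le j<L$. For a table $T$ that agrees with the data, let $I_n(T)$ be the empirical mutual information between $Z_i$ and the cell containing $(X_i,Y_i(1),Y_i(0))$. Let $\mathcal C_n$ be the set of ROC curves of such tables with
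$$nI_n(T)\le\log(1/\eta_n)+3L^{d+2}\log(n+1).$$
For outcomes in $(0,1)$, this set depends only on the assignments, covariates and pooled ranks.

A competing design may draw $Z_i$ with a probability that depends on all covariates, earlier assignments and earlier observed outcomes. Call it *balanced* if $n^{-1}\sum_i(Z_i-p)g(X_i)\to0$ in probability for every bounded measurable $g$.

**Theorem 3.** *(i) Under complete randomization, $\mathcal C_n$ contains $R_n$ with probability at least $1-\eta_n$ for every finite population. Under Assumption 1,*
$$\sup_{R\in\mathcal C_n}\rho\{R,\mathcal B(x)\}\to0\quad\text{in probability}.$$

*(ii) Suppose the units are drawn independently from a law under which $(X,Y(a))\sim P_a$, and are assigned by a balanced design. Let $\mathcal C_n'$ be any confidence set, possibly using numerical outcomes and labels, whose coverage under that design is at least $1-\eta_n$ for every finite population. Then*
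$$\sup_{R\in\mathcal B(x)}\rho(R,\mathcal C_n')\to0\quad\text{in probability}.$$

The pairing can be eliminated from $\mathcal B(x)$ in closed form. The next statement is a conditional version of the Blackwell join for a binary variable (Bertschinger and Rauh, 2014).

**Proposition 2.** *For an explanation $Q$, let $\pi_a=Q\{Z=1\mid X,Y(a)\}$. Among explanations with the same laws of $(X,Z,Y(1))$ and $(X,Z,Y(0))$, the minimum information is*
$$\mathbb E\int_0^1\Big[\max_{a=0,1}\mathbb E\{(\pi_a-t)_+\mid X\}-(p-t)_+\Big]\frac{dt}{t(1-t)}.$$

By identity (4) below, this is the hull construction of Section 2.3 applied at each covariate value, with the outcomes ordered by $\pi_a$.

Let $F_a$ be the unconditional law of $(X,Y(a))$ under $Q$. Data processing gives
$$I(Q)\ge p\,\mathrm{KL}(P_1\|F_1)+(1-p)\,\mathrm{KL}(P_0\|F_0),$$
so the design-based exponent is at least the exponent for two independent samples.

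Covariates can make the set very small. If $Y=f_a(X)$ under $P_a$, then any value $Y(a)\ne f_a(X)$ reveals $Z$. By (1), $\mathcal B(x)$ then lies within distance $x/\log\{1/\max(p,1-p)\}$ of the true curve.

# Supplementary Material

## A Preliminaries

Since $\partial_\pi^2\mathrm{kl}(\pi,p)=1/\{\pi(1-\pi)\}$, Taylor's formula shows that every $[0,1]$-valued $\Pi$ with mean $p$ satisfies
$$\mathbb E\,\mathrm{kl}(\Pi,p)=\int_0^1\{\mathbb E(\Pi-t)_+-(p-t)_+\}\frac{dt}{t(1-t)}.\tag{3}$$
Representations of this type are standard (Reid and Williamson, 2011). Applying (3) to the slopes of $h_A$ gives
$$D(A)=\int_0^1\frac{V_A(t)}{t(1-t)}\,dt,\qquad V_A(t)=\max_{(k,s)}(s-tk)-n(p-t)_+\ge0,\tag{4}$$
where the maximum is over $A\cup\{(0,0),(n,n_1)\}$. Thus $D$ is nondecreasing when points are raised, and $V_{A\cup A'}=\max(V_A,V_{A'})$.

Let $b(s;\nu,\pi)$ be the binomial mass function. We use two elementary facts.

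**(B1)** If $B\sim\mathrm{Bin}(\nu,p)$ and $0<\lambda<1$, then $\mathbb E e^{\lambda\nu\,\mathrm{kl}(B/\nu,p)}\le(1+\lambda)/(1-\lambda)$. This follows by integrating Chernoff's bound $\mathbb P\{\nu\,\mathrm{kl}(B/\nu,p)\ge y\}\le2e^{-y}$.

**(B2)** Put $\sigma^2=1+\nu\pi(1-\pi)$. Then $\max_sb(s;\nu,\pi)\asymp1/\sigma$. If $\nu\pi$ is an integer, then $b(\nu\pi+g;\nu,\pi)\asymp1/\sigma$ for all integers $|g|\le\sigma/2$. The constants are universal. Both statements follow from Stirling's formula.

Throughout, $S$ denotes a uniformly random path.

## B Proof of Theorem 1

**Part (i).** Suppose $R_n(\alpha)\le\beta$. Then the $(m+1)$th largest $Y_i(1)$ is at most the $k$th largest $Y_i(0)$. Hence $s=S_0(k)$ and $s'=S_1(m)$ are admissible in (2).

The top $k$ units by $Y(0)$ and the top $m$ by $Y(1)$ divide the population into four fixed cells, with sizes $\nu_c$ and treated counts $s_c$. Each of $0$, $s-tk$, $s'-tm$ and $n_1-tn$ is at most $\sum_c(s_c-t\nu_c)_+$. By (3) and (4),
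$$D_{\alpha,\beta}\le\Gamma:=\sum_c\nu_c\,\mathrm{kl}(s_c/\nu_c,p).$$

Fix $0<\epsilon\le1/2$. Delete $j=\lfloor\epsilon n\rfloor$ units at random, and let $\Gamma'$ be the same sum for the remaining units. The function $(\nu,s)\mapsto\nu\,\mathrm{kl}(s/\nu,p)$ is convex and homogeneous, so $\mathbb E(\Gamma'\mid Z)\ge(1-\epsilon)\Gamma$.

Relative to independent Bernoulli$(p)$ variables, the remaining assignments have density at most $\max_sb(s;j,p)/b(n_1;n,p)$. By (B2), this is at most $C_1\epsilon^{-1/2}$. Jensen's inequality and (B1) now give
$$\mathbb E e^{(1-\epsilon)^2\Gamma}\le\mathbb E e^{(1-\epsilon)\Gamma'}\le C_1\epsilon^{-1/2}(2/\epsilon)^4.$$
Taking $\epsilon=1/(2+y)$ yields
$$\mathbb P(D_{\alpha,\beta}\ge y)\le\min\{1,C(1+y)^5e^{-y}\}.$$
For $C\ge1$ the right side is continuous and nonincreasing, which proves exactness. More favorable data shrink the admissible set in (2), which proves monotonicity.

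**Part (ii).** We use the ordering argument of Buehler (1957). Assume $D<\infty$, and let $(s,s')$ attain (2). The absence of ties gives $y^1_{s'+1}<y^0_{k-s}$. Consider the table
$$Y_i(1)=\begin{cases}1,&i\le m,\\ y^1_{s'+1},&i>m,\end{cases}\qquad Y_i(0)=\begin{cases}y^0_{k-s},&i\le k,\\ 0,&i>k.\end{cases}$$
Since $\alpha<k/n$, it satisfies $R_n(\alpha)\le m/n\le\beta$.

On the event $E=\{S(k)\ge s,\ S(m)\ge s'\}$, its sorted treated sample is coordinatewise at least the observed one. Its sorted control sample is coordinatewise at most the observed one. Monotonicity and exactness imply that the observed $p$-value is at least $\mathbb P(E)$. We now bound this probability, with constants depending only on an upper bound for $\kappa$.

Let the hull $h$ of the two points have faces with lengths $\nu_i$ and slopes $\pi_i$. There are at most three faces, and each $\nu_i\pi_i$ is an integer. Put
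$$\sigma_i^2=1+\nu_i\pi_i(1-\pi_i),\qquad u_i=\operatorname{logit}\pi_i-\operatorname{logit}p.$$
Take integers $g_i$ with sum zero, where $g_i=0$ and $u_ig_i:=0$ if $\pi_i\in\{0,1\}$. The probability that each face $i$ contains $\nu_i\pi_i+g_i$ treated units is
$$e^{-D-\sum_iu_ig_i}\ \frac{\prod_ib(\nu_i\pi_i+g_i;\nu_i,\pi_i)}{b(n_1;n,p)}.\tag{5}$$

Let $i_*$ maximize $\sigma_i$. For $i\ne i_*$, choose $|g_i|\le\sigma_i/(4\sqrt{1+D})$, with $g_i\ge0$ to the left of $i_*$ and $g_i\le0$ to its right. The sum constraint determines $g_{i_*}$. There are at least $\{16(1+D)\}^{-1}\prod_{i\ne i_*}\sigma_i$ choices. For each choice, $S\ge h$ at the vertices of $h$, and $|g_i|\le\sigma_i/(2\sqrt{1+D})$ for all $i$.

If $g_i\ne0$, then $\sigma_i\ge2$, and so $\sigma_i^2\le2\nu_i\pi_i(1-\pi_i)$. By Taylor expansion at $\pi=p$ and compactness,
$$\pi(1-\pi)(\operatorname{logit}\pi-\operatorname{logit}p)^2\le C_2\,\mathrm{kl}(\pi,p).$$
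Hence each $|u_ig_i|$ is bounded. By (B2), expression (5) is at least $c_1e^{-D}\sqrt n/\prod_i\sigma_i$. Since $\sigma_{i_*}\le\sqrt n$, our choices have total probability at least $c_2e^{-D}/(1+D)$.

It remains to treat a point, say $(k,s)$, whose abscissa is not that of a vertex. Given the $g_i$, the variable $S(k)$ is a shifted hypergeometric variable with mean at least $h(k)\ge s$. Such a variable is at least the integer part of its mean with probability at least $1/2$. Indeed, a hypergeometric variable is a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982), and these sums have that property (Jogdeo and Samuels, 1968).

If both points are of this kind, then $h$ has one face. The two events are then positively correlated, because $S(m)$ is stochastically increasing in $S(k)$. In all cases $E$ has conditional probability at least $1/4$. ∎

## C Proof of Proposition 1

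Write the hull of an admissible pair as $h(nv)=npv+n\Delta_ng(v)$. Here $g$ is concave and $g(0)=g(1)=0$. Replacing $(s,s')$ by $(\lfloor h(k)\rfloor,\lfloor h(m)\rfloor)$ preserves admissibility and the hull, so we consider only such pairs.

Suppose first that $g$ is uniformly bounded. Its vertices approach $\alpha$ and $R$, so $g'$ is uniformly bounded too. Therefore
$$D=\frac{n\Delta_n^2}{2p(1-p)}\Big\{\int_0^1g'^2+o(1)\Big\}.$$
Admissibility means $\widehat R_n\{(k-s-1)/n_0\}\le s'/n_1$. By local linearity, this reads
$$\frac{r\,g(\alpha)}{1-p}+\frac{g(R)}p=\int_0^1g'\phi\ge1+o(1),$$
where
$$\phi(v)=\frac{r\{\mathbb I(v\le\alpha)-\alpha\}}{1-p}+\frac{\mathbb I(v\le R)-R}{p}.$$
The Cauchy–Schwarz inequality gives $\int g'^2\ge1/\int\phi^2+o(1)$.

Conversely, $g'=(1+\epsilon)\phi/\int\phi^2$ defines a concave function with vertices at $\alpha$ and $R$. After rounding, it gives an admissible pair for large $n$. This proves the matching upper bound and shows that $D_{\alpha,\beta}=O(n\Delta_n^2)$.

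Pinsker's inequality gives $D\ge2n\Delta_n^2\max g^2$, so the minimizing $g$ is indeed bounded. Finally, $p(1-p)\int\phi^2=\sigma_*^2$. ∎

## D Proofs of Theorem 2 and Corollary 1

The first lemma removes the pairing by a standard compression argument.

**Lemma 1.** *If $f$ and $g$ are nondecreasing for the pointwise order on paths, then $\mathbb E f(S_1)g(S_0)\le\mathbb E f(S)g(S)$ for every table.*

*Proof.* Label the units in the order that defines $S_1$. If the order that defines $S_0$ is different, it places some $j$ immediately before some $i<j$. Exchange these two units in the second order.

Assignments with $z_i=z_j$ are unaffected. Pair the others as $z,z'$, where $(z_i,z_j)=(1,0)$ and $z'$ interchanges these entries. The value of $f$ is at least as large at $z$ as at $z'$. Before the exchange, the value of $g$ is at least as large at $z'$ as at $z$. The exchange swaps these two values of $g$, so the expectation does not decrease. Finitely many exchanges make the orders equal. ∎

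**Lemma 2.** *For every table and $0<\epsilon\le1$,*
$$\log\mathbb E\exp\{D(S_1\cup S_0)/(1+\epsilon)^2\}\le7\ell/\epsilon.$$

*Proof.* We first treat one path, using the Sparre Andersen–Spitzer representation (Spitzer, 1956; Abramson and Pitman, 2011). Consider a walk with $n$ independent, identically distributed continuous increments. The multiset of lengths and slopes of the faces of its concave majorant has the same law as the multiset of lengths and mean increments over the cycles of an independent uniform permutation.

Apply this to $(1-\delta)B_i+\delta U_i$, where the $B_i$ are Bernoulli$(p)$ and the $U_i$ are uniform on $[0,1]$, all independent. Let $\delta\to0$. For the Bernoulli walk, the sum over faces of length times $\mathrm{kl}(\text{slope},p)$ is then distributed as the corresponding sum over cycles.

Put $\lambda=1/(1+\epsilon)$, and let $K$ be the number of cycles. By (B1), the moment generating function of this sum at $\lambda$ is at most
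$$\mathbb E(1+2/\epsilon)^K=\prod_{j=1}^n\Big(1+\frac{2}{\epsilon j}\Big)\le e^{2\ell/\epsilon}.$$
The event $\sum_iB_i=n_1$ has probability at least $1/(n+1)$. Conditioning on it gives
$$\mathbb E e^{\lambda D(S)}\le(n+1)e^{2\ell/\epsilon}.\tag{6}$$

For two paths, substitute $u=\operatorname{logit}t-\operatorname{logit}p$ in (4), and write $V_a(u)$ for $V_{S_a}$. Then
$$D(S_1\cup S_0)=\int_{\mathbb R}\max_aV_a(u)\,du.$$
On each half-line, $V_a$ is nonincreasing in $|u|$. Also $V_a\le n_1(1-t)$ for $t\ge p$, and $V_a\le n_0t$ for $t\le p$. It follows that $V_a\le n/4$, that $V_a\le n_0e^{-u}$ for $u\ge0$, and that $V_a\le n_1e^u$ for $u\le0$. The ranges $|u|\le1/n$ and $|u|\ge\ell$ therefore contribute at most $1/2+1/e<1$.

Let $u_j=(1+\epsilon)^{j-1}/n$ and $J=\lceil\log(n\ell)/\log(1+\epsilon)\rceil$, so that $u_{J+1}\ge\ell$. For $1\le j\le J$, monotonicity gives
$$\int_{u_j}^{u_{j+1}}\max_aV_a\le(u_{j+1}-u_j)\max_aV_a(u_j)\le(1+\epsilon)\max_a\int_{u_{j-1}}^{u_j}V_a.$$
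The same holds on the negative half-line. Hence
$$D(S_1\cup S_0)\le1+(1+\epsilon)\max_E\Big(\int_EV_1+\int_{E^c}V_0\Big),$$
where $E$ ranges over the $4^J$ unions of the intervals $\pm[u_{j-1},u_j)$.

For fixed $E$, each integral is nondecreasing in its path. Lemma 1 gives
$$\mathbb E\exp\Big(\lambda\int_EV_1+\lambda\int_{E^c}V_0\Big)\le\mathbb E e^{\lambda D(S)}.$$
Sum over $E$, and use (6) and $\log(1+\epsilon)\ge\epsilon\log2$. The logarithm in the lemma is at most
$$1+2\log2+\log(n+1)+\{2\log(n\ell)+2\ell\}/\epsilon.$$
For $n\ge2$, the first three terms total at most $2.1\ell$, and $\log(n\ell)\le1.2\ell$. The result follows. ∎

**Lemma 3.** *For every path $W$, we have $\mathbb P(S\ge W)\ge\exp[-\{\sqrt{D(W)}+2\sqrt{\kappa\ell}\}^2]$.*

*Proof.* Let $h=h_W$, with slopes $\pi_j=h(j)-h(j-1)$. Let $k_0$ maximize $W(k)-pk$, and call the maximum $\gamma\ge0$. For independent Bernoulli$(p)$ variables $B_j$, define
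$$F(k)=\sum_{j\le k}B_j,\qquad \widetilde F(k)=n_1-\sum_{j>k}B_j.$$
Consider the events
$$A=\{F(k)>h(k)-1\text{ for all }k\le k_0\},\qquad \widetilde A=\{\widetilde F(k)>h(k)-1\text{ for all }k\ge k_0\}.$$
By integrality, they imply $F\ge W$ and $\widetilde F\ge W$ on their respective ranges.

*Step 1: joining the two ends.* On $A$, the first $\tau\ge0$ with $F(\tau)-p\tau\ge\gamma$ satisfies $\tau\le k_0$, and
$$F(\tau)-p\tau\in[\gamma,\gamma+1-p).$$
The words $(B_1,\dots,B_\tau)$ that arise on $A$ form a prefix-free set of Bernoulli weight at least $\mathbb P(A)$.

On $\widetilde A$, the last $\sigma\le n$ with $\widetilde F(\sigma)-p\sigma\ge\gamma$ satisfies $\sigma\ge k_0$, and
$$\widetilde F(\sigma)-p\sigma\in[\gamma,\gamma+p).$$
The words $(B_{\sigma+1},\dots,B_n)$ form a suffix-free set of weight at least $\mathbb P(\widetilde A)$.

To join a prefix to a suffix, we need a middle word of length $\nu=\sigma-\tau$ with $s=\widetilde F(\sigma)-F(\tau)$ ones. The two displays give $(\nu+1)p-1<s<(\nu+1)p$. Thus $s$ is a mode of $\mathrm{Bin}(\nu,p)$. Convolution cannot increase the largest atom, so $b(s;\nu,p)\ge b(n_1;n,p)$.

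Every middle word has a cyclic rotation that stays weakly above its chord, obtained by starting where it is lowest relative to the chord. So at least a fraction $1/n$ of the middle words have this property. The chord lies weakly above the line $\gamma+pk$, and hence above $W$. Different triples of prefix, middle word and suffix give different paths. Dividing their total weight by $b(n_1;n,p)$ gives
$$\mathbb P(S\ge W)\ge\mathbb P(A)\,\mathbb P(\widetilde A)/n.\tag{7}$$

*Step 2: change of measure.* Under $\mathbb Q$, let the $B_j$ be independent with means $\pi_j$. Then $1+F(k)-h(k)$ is a martingale that starts at one and is at most $n+1$. Stop it at $k_0$ or when it first becomes nonpositive, whichever is earlier. This gives $1\le(n+1)\mathbb Q(A)$, so $\mathbb Q(A)\ge e^{-\ell}$. Running backward gives $\mathbb Q(\widetilde A)\ge e^{-\ell}$.

The likelihood ratio $r_j$ of coordinate $j$ is at most $e^{\kappa-1}$. For $0\le r\le e^{\kappa-1}$ and $\epsilon>0$, comparison of second derivatives gives
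$$r^{1+\epsilon}-1-(1+\epsilon)(r-1)\le\epsilon e^{\epsilon\kappa}(r\log r-r+1).$$
Hence $\log\mathbb E r_j^{1+\epsilon}\le\epsilon e^{\epsilon\kappa}\,\mathrm{kl}(\pi_j,p)$. By Hölder's inequality,
$$\mathbb Q(A)^{1+\epsilon}\le\mathbb P(A)^\epsilon\prod_{j\le k_0}\mathbb E r_j^{1+\epsilon},$$
and the same holds for $\widetilde A$ with $j>k_0$. Combining these bounds with (7), and writing $D=D(W)$, we obtain
$$-\log\mathbb P(S\ge W)\le e^{\epsilon\kappa}D+(3+2/\epsilon)\ell.$$
Choose $\epsilon\kappa=\min\{1,\sqrt{\kappa\ell/D}\}$. Since $e^v\le1+2v$ on $[0,1]$ and $2\kappa\ge3$, the right side is at most $(\sqrt D+2\sqrt{\kappa\ell})^2$. ∎

**Proof of Theorem 2(i).** The function $W=\max(S_1,S_0)$ is a path, and $D(W)=D(S_1\cup S_0)$. In the true table, the $j$th largest $Y(1)$ is at least $y^1_{S_1(j-1)+1}\ge y^1_{W(j-1)+1}$. The $j$th largest $Y(0)$ is at most $y^0_{j-S_0(j)}\le y^0_{j-W(j)}$. Thus $T_W\preceq T$, and $D_{\mathcal H}\le D(W)$ for every one-sided $\mathcal H\ni T$.

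Since $(1+\epsilon)^2\le1+3\epsilon$, Lemma 2 and Markov's inequality give
$$\mathbb P\{D(W)\ge x+3\epsilon x+7\ell/\epsilon+21\ell\}\le e^{-x}.$$
With $\epsilon=\min\{1,\sqrt{7\ell/(3x)}\}$, the threshold is at most $(\sqrt x+6\sqrt\ell)^2$. Finally, more favorable data raise every $T_W$ in the order $\preceq$, so they cannot decrease $D_{\mathcal H}$. ∎

**Proof of Theorem 2(ii).** Assume $D_{\mathcal H}<\infty$, let $W$ attain it, and run the experiment on $T_W\in\mathcal H$. If $S\ge W$, the $j$th treated unit occurs no later than under $W$, and the $j$th control no earlier. Both columns are nonincreasing, so the resulting data are at least as favorable as the observed data. The observed $p$-value is therefore at least $\mathbb P(S\ge W)$. Apply Lemma 3. ∎

**Proof of Corollary 1.** The first claim follows from $T_W\preceq T$ and the tail bound in the proof of Theorem 2(i). For the second, suppose $L>\theta(T_W)$ at some data set, where $D(W)\le d$. Under the table $T_W$, the bound $L$ then fails whenever $S\ge W$. By Lemma 3 this has probability greater than $e^{-x}$, a contradiction. ∎

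## E Proof of Theorem 3

**Coverage.** Fix a partition of the units into $N=L^{d+2}$ cells. A vector of treated counts with empirical information $I$ has probability
$$\prod_c\binom{\nu_c}{s_c}\Big/\binom n{n_1}\le(n+1)e^{-nI}.$$
There are at most $(n+1)^{N-1}$ such vectors. The data-dependent cuts induce at most $(n+1)^{2L}$ partitions of the units of the true table. A union bound gives $\mathbb P\{nI_n(T)>y\}\le(n+1)^{3N}e^{-y}$.

**Convergence in (i).** The set of explanations is convex, and $I$ is convex on it. It contains a law $Q_0$ with $I(Q_0)=0$. Mixing $Q$ with $Q_0$, with weight $w$ on $Q_0$, multiplies the information by at most $1-w$. By (1), it moves the curve by at most $w$. It therefore suffices to approximate each curve of $\mathcal C_n$ by some $R_Q$ whose information exceeds $x$ by an arbitrarily small amount.

Fix a large power of two $m$. Choose a dyadic partition $\mathcal K$ of the covariate space such that, for both $a$ and every interval $J$,
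$$\mathbb E\big|P_a(Y\in J\mid X)-P_a(Y\in J\mid\text{the }\mathcal K\text{-cell of }X)\big|\le m^{-2}.\tag{8}$$
This is possible by martingale convergence, because the indicators of intervals are totally bounded in $L^1(P_a)$.

For large $n$, coarsen the cells of $\mathcal C_n$ to $\mathcal K$ and the $m$ intervals cut at the pooled quantiles $j/m$. This does not increase the empirical information. By Assumption 1, Chebyshev's inequality and continuity of the $Y$-marginals, the empirical law in arm $a$ converges in probability to $P_a$. The convergence is uniform over sets $B\times J$, with $B\in\mathcal K$ and $J$ an interval. In particular, each of the $m$ intervals has $P_a$-probability $O(1/m)+o_P(1)$.

Let $T$ be any table admitted by $\mathcal C_n$. Call an interval *heavy for $a$* if it contains more than $nm^{-1/2}$ of the values $Y_i(a)$. There are at most $m^{1/2}$ such intervals. Pick a unit at random, let $Z'$ be its assignment, and let $B\times J_1\times J_0$ be its coarse cell. Generate new variables as follows.

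- Draw $X'$ from $\mu(\cdot\mid B)$.
- If $J_a$ is heavy for $a$, draw $Y'(a)$ uniformly from the entries $Y_i(a)$ in $J_a$.
- Otherwise, draw $Y'(a)$ from $P_a(\cdot\mid X',\,Y\in J_a)$.

When a conditioning event is null, use any fixed point of the relevant cell.

These draws depend on the unit only through its cell. The information about $Z'$ is therefore at most $I_n(T)\le x+o(1)$. The distribution function of $Y'(a)$ is within $m^{-1/2}$ of that of the column $Y(a)$.

By (8) and the bound on the heavy intervals, the law of $(Z',X',Y'(Z'))$ is within total variation $\delta=O(m^{-1/2})+o_P(1)$ of the law required of an explanation. Use a maximal coupling to replace this triple by one with the required law, and keep the unobserved outcome. We obtain an explanation $Q$ whose variables differ from the primed ones only on an event $E$ of probability at most $\delta$. By (1), $R_Q$ is within $m^{-1/2}+\delta$ of the curve of $T$.

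Write $U=(X,Y(1),Y(0))$, and let $H$ denote entropy. The two vectors agree off $E$, and $Z'$ is binary, so
$$\begin{aligned}H(Z\mid U)&\ge H(Z\mid U,\mathbb I_E)\ge H(Z'\mid U',\mathbb I_E)-\delta\log2\\&\ge H(Z'\mid U')-H(\mathbb I_E)-\delta\log2.\end{aligned}$$
Also $H(Z)-H(Z')\to0$. Thus
$$I(Q)\le x+H(\mathbb I_E)+\delta\log2+o(1).$$
All bounds are uniform in $T$. Let $n\to\infty$ and then $m\to\infty$.

**Part (ii).** The set $\mathcal B(x)$ is totally bounded in $\rho$. By the mixing argument, it suffices to show $\rho(R_Q,\mathcal C_n')\to0$ in probability for a fixed $Q$ with $I(Q)<x$.

Define two laws for the covariates, table and assignment. In both, the $X_i$ are independent with law $\mu$, and the $Z_i$ follow the given design.

- Under $\mathbb Q$, the pair $(Y_i(1),Y_i(0))$ is drawn from $Q(\cdot\mid X_i,Z_i)$ after $Z_i$ has been chosen. The observed data then have exactly the law in the theorem.
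- Under $\mathbb P'$, the pair is drawn from $Q(\cdot\mid X_i)$ before the experiment. Coverage for every finite population gives $\mathbb P'(R_n\notin\mathcal C_n')\le\eta_n$.

Under $Q$, the variable $Z$ is independent of $X$. The design probabilities cancel in the likelihood ratio, so
$$\frac{d\mathbb Q}{d\mathbb P'}=\prod_ir_i,\qquad r_i=\frac{Q\{Z=Z_i\mid X_i,Y_i(1),Y_i(0)\}}{Q(Z=Z_i)}.$$
The $r_i$ are bounded, and hence so are the $r_i\log^2r_i$. The conditional second moments of $\log r_i$ under $\mathbb Q$, given $(X_i,Z_i)$, are therefore bounded. The weak law for martingale differences and the balance condition give
$$\frac1n\sum_i\log r_i\to I(Q)\quad\text{in }\mathbb Q\text{-probability}.$$

The same argument applies to $\mathbb I\{Y_i(a)\le y\}$ and $\mathbb I\{Y_i(a)<y\}$. By the Glivenko–Cantelli argument and (1), $\rho(R_n,R_Q)\to0$ in $\mathbb Q$-probability. For $I(Q)<x'<x$,
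$$\mathbb Q(R_n\notin\mathcal C_n')\le e^{nx'}\eta_n+o(1)\to0.$$
Hence $\rho(R_Q,\mathcal C_n')\to0$ in $\mathbb Q$-probability. This statement involves only the observed data, so it holds under the law in the theorem. ∎

## F Proof of Proposition 2

Let $\Pi=Q\{Z=1\mid X,Y(1),Y(0)\}$. Then
$$I(Q)=\mathbb E\,\mathrm{kl}(\Pi,p),\qquad \mathbb E(\Pi\mid X)=p,\qquad \mathbb E\{\Pi\mid X,Y(a)\}=\pi_a.$$
Jensen's inequality and (3) give the lower bound.

Given $X$, the function $t\mapsto\max_a\mathbb E\{(\pi_a-t)_+\mid X\}$ is convex. It equals $p-t$ for $t\le0$ and zero for $t\ge1$. It is therefore $\mathbb E\{(\Pi^*-t)_+\mid X\}$ for some $\Pi^*\in[0,1]$ with conditional mean $p$. Given $X$, this $\Pi^*$ dominates both $\pi_a$ in convex order.

By Strassen's theorem, laws in convex order admit a martingale coupling, and the coupling can be chosen measurably in a parameter (Leskelä and Vihola, 2017). We can therefore couple each $Y(a)$ with $\Pi^*$ so that $\mathbb E\{\Pi^*\mid X,Y(a)\}=\pi_a$.

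Given $(X,\Pi^*)$, draw $Y(1)$, $Y(0)$ and $Z\sim\mathrm{Bernoulli}(\Pi^*)$ independently. This preserves the laws of $(X,Z,Y(a))$. By data processing, the information is at most $\mathbb E\,\mathrm{kl}(\Pi^*,p)$, which is the stated expression by (3). ∎

## References

Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. *Combin. Probab. Comput.* 20, 651–682.

Aronow, P. M., Green, D. P. and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. *Ann. Statist.* 42, 850–871.

Bertschinger, N. and Rauh, J. (2014). The Blackwell relation defines no lattice. *IEEE International Symposium on Information Theory*.

Bertschinger, N., Rauh, J., Olbrich, E., Jost, J. and Ay, N. (2014). Quantifying unique information. *Entropy* 16, 2161–2183.

Buehler, R. J. (1957). Confidence intervals for the product of two binomial parameters. *J. Amer. Statist. Assoc.* 52, 482–493.

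Copas, J. B. (1973). Randomization models for the matched and unmatched 2 × 2 tables. *Biometrika* 60, 467–476.

Dembo, A. and Zeitouni, O. (1996). Large deviations for subsampling from individual sequences. *Statist. Probab. Lett.* 27, 201–205.

Du, J. and Li, X. (2026). Sharp design-based inference for quantiles of individual treatment effects. arXiv:2611.00607.

Freidling, T. (2026). Randomization inference with concentration inequalities. arXiv:2609.18586.

Hájek, J. (1974). Asymptotic sufficiency of the vector of ranks in the Bahadur sense. *Ann. Statist.* 2, 75–83.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36, 369–401.

Imbens, G. and Menzel, K. (2021). A causal bootstrap. *Ann. Statist.* 49, 1460–1488.

Jogdeo, K. and Samuels, S. M. (1968). Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Ann. Math. Statist.* 39, 1191–1195.

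Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. *Econometrica* 69, 1661–1672.

Leskelä, L. and Vihola, M. (2017). Conditional convex orders and measurable martingale couplings. *Bernoulli* 23, 2784–2807.

Li, B. and Yu, H. (2026). Design-based causal inference for ROC curves. arXiv:2611.34057.

Li, X. and Ding, P. (2016). Exact confidence intervals for the average causal effect on a binary outcome. *Stat. Med.* 35, 957–960.

Provost, F. and Fawcett, T. (2001). Robust classification for imprecise environments. *Mach. Learn.* 42, 203–231.

Reid, M. D. and Williamson, R. C. (2011). Information, divergence and risk for binary experiments. *J. Mach. Learn. Res.* 12, 731–817.

Rigdon, J. and Hudgens, M. G. (2015). Randomization inference for treatment effects on a binary outcome. *Stat. Med.* 34, 924–935.

Robins, J. M. (1988). Confidence intervals for causal parameters. *Stat. Med.* 7, 773–785.

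Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I. and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82, 323–339.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.

Vatutin, V. A. and Mikhailov, V. G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.* 27, 734–743.
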